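\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks
\newcommand{\I}{\mathbf{I}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Ti}{T_{\mathrm{ini}}}
\newcommand{\gfb}{\gamma_{\mathrm{fb}}}
\newcommand{\gre}{\gamma_{\mathrm{re}}}
\newcommand{\gno}{\gamma_{\mathrm{nom}}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sn}[1]{\|#1\|_{\star}}

\title{Re-Solving Unconstrained Worst-Case Tracking Loses a Factor $\Theta(n^2)$ under One Noise Bound and $\Theta(T)$ under Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
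\maketitle

\begin{abstract}
This paper studies the closed loop obtained by re-solving an open-loop worst-case tracking problem after every measurement.
The plant is linear, has order $n$, and is known through noiseless historical data.
The cost is quadratic over $T$ steps, inputs and outputs are unconstrained, the horizon shrinks, and no online sample is discarded.
Suppose that measurement noise and actuator disturbances obey one weighted energy bound, and that each plan minimizes the worst case of the total cost.
We prove that the worst-case closed-loop cost is then within a factor $O(\min\{n,\log T\}^2)$ of that of the best causal, possibly nonlinear, output feedback, and that this order is attained.
The constant is universal, so no stability or conditioning assumption is needed.
Without actuator disturbances, the sharp order $n^2$ also holds when each plan minimizes only the remaining cost, which is the LMI problem of Xu, Turan, Guo, and Ferrari-Trecate.
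If noise and disturbances are bounded separately, the worst factor over second-order plants is instead $\Theta(T)$, even when every plan is computed exactly.
\end{abstract}

\section{Introduction}

A single sufficiently rich trajectory of a linear system can replace a model for prediction and control~\cite{Willems,Markovsky}.
This fact has led to predictive controllers that are computed from raw input-output data~\cite{Coulson,Berberich}.
For safety-critical tasks, the authors of~\cite{Xu} consider noiseless \emph{historical data} and noisy \emph{recent data}.
They show that, under one quadratic noise bound, the input sequence with the smallest worst-case tracking cost solves an LMI problem.
They also give a conservative LMI for separately bounded actuator disturbances, and they suggest re-solving these problems online.
The resulting closed loop is not analyzed in~\cite{Xu}.

Re-solving an open-loop problem is known as open-loop feedback control~\cite{Dreyfus}, and it underlies the first min-max predictive controllers~\cite{Campo}.
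It is commonly regarded as very conservative, because each plan ignores that more measurements will arrive~\cite{LeeYu,Scokaert}.
Indeed, for an unstable plant, the cost guaranteed by the plan can exceed the cost achievable by feedback by a factor exponential in the horizon.
This comparison concerns the plan, however, and only its first input is applied.
The question we address, in the spirit of~\cite{Witsenhausen}, is how much is lost \emph{in closed loop}.

Optimal min-max feedback can be characterized by dynamic programming and game theory~\cite{Bertsekas,Basar}; see~\cite{Mannini} for a recent treatment of state feedback under an energy bound.
Computable lower bounds on the optimal cost are given in~\cite{Summers}.
The work~\cite{Karapetyan} compares $\mathcal H_\infty$ and certainty-equivalent controllers through plant-dependent regret bounds, while~\cite{Maynard} compares open-loop, certainty-equivalent, and optimal control in a stochastic setting.
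Closest in spirit is~\cite{Hassibi}, which gives plant-independent worst-case bounds for least-squares estimation of the output.
To our knowledge, no plant-independent comparison between the re-solved min-max controller and the optimal feedback is available.

We provide such a comparison for unconstrained problems with a shrinking horizon and a growing data window.
Our main results are the following.
\begin{enumerate}
\item Under one weighted energy bound, re-solving with the total cost loses a factor $O(\min\{n,\log T\}^2)$.
Without actuator disturbances, re-solving with the remaining cost, i.e., re-solving the problem of~\cite{Xu}, loses a factor $O(n^2)$ (Theorem~\ref{thm.main}).
\item Both orders are attained by plants with one input and two outputs (Theorem~\ref{thm.tight}).
\item Under separate bounds on noise and disturbances, the worst factor is $\Theta(T)$, already for $n=2$ (Theorem~\ref{thm.two}).
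Removing the conservatism of the S-procedure does not help.
If the recent data leave some slack in the bounds, replacing the two bounds by their sum restores the first guarantee in 1) (Corollary~\ref{cor.merge}).
\end{enumerate}

Several ingredients are classical.
Arveson's distance formula~\cite{Arveson} relates the best causal controller to certain corner blocks of a matrix.
Triangular truncation costs a logarithmic factor~\cite{Kwapien}, and the $\mathcal H_\infty$ norm of a strictly proper stable system is at most $2n$ times its Hankel norm~\cite{Glover}.
These facts suggest the rates $\log T$ and $n$ for the \emph{linear} certainty-equivalent law.
The min-max law, in contrast, is nonlinear.
It acts on a pessimistic estimate, whose bias depends on a data-dependent multiplier and on the past control errors.
Our analysis splits time into two phases.
While the open-loop guarantee is poor, the multiplier is large, and a small-gain argument shows that the bias is harmless.
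Afterwards, the remaining uncertainty is small enough to be bounded directly.

The rest of the paper proceeds as follows.
Section~\ref{sec.prelim} recalls data-driven prediction, and Section~\ref{sec.problem} defines the controller.
Section~\ref{sec.main} treats one noise bound, and Section~\ref{sec.two} treats two.
Section~\ref{sec.example} shows what can happen when old samples are discarded.
Section~\ref{sec.conclusion} concludes.

\textbf{Notation}:
$\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_1$ is the sum of the singular values.
For a vector or matrix $X$ with block rows $X_k$, we write $X_{<t}$, $X_{\le t}$, and $X_{\ge t}$ for the stacks of the corresponding block rows.
All projectors are orthogonal, and $\mathcal V\ominus\mathcal W=\mathcal V\cap\mathcal W^\perp$.
Matrix inequalities refer to the semidefinite order.

\section{Preliminaries on Data-Driven Prediction}\label{sec.prelim}

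Let $\mathcal G$ be the controllable and observable system
\begin{equation}\label{eq.plant}
x_{k+1}=Ax_k+B\check u_k,\qquad \check y_k=Cx_k+D\check u_k,
\end{equation}
with $x_k\in\mathbb R^n$.
The task occupies the times $0,\dots,T-1$, and the recent data occupy the times $-\Ti,\dots,-1$.
We assume that $\Ti$ is at least the lag of $\mathcal G$, i.e., that the $\Ti$-step observability matrix has rank $n$.
We also assume that a noiseless historical trajectory $(u^h,y^h)$ is available, and that the Hankel matrix $\mathcal H_{\Ti+T+n}(u^h)$ of depth $\Ti+T+n$ has full row rank.

\begin{lemma}[\cite{Willems,Markovsky}]\label{lem.willems}
A pair $(\check u,\check y)$ of length $\Ti+T$ is a trajectory of $\mathcal G$ if and only if $\col(\check u,\check y)$ lies in the range of $\col(\mathcal H_{\Ti+T}(u^h),\mathcal H_{\Ti+T}(y^h))$.
Its first $\Ti$ samples determine $x_0$ linearly and, together with $\check u_0,\dots,\check u_k$, they determine $\check y_k$.
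\end{lemma}

Consequently, the controllers below can be computed from data.
We use~\eqref{eq.plant} only for their analysis.

\section{Problem Formulation}\label{sec.problem}

The commanded input $u_k$ and the measured output $y_k$ satisfy
\begin{equation*}
\check u_k=u_k-d_k,\qquad y_k=\check y_k+w_k .
\end{equation*}
Let $\nu$ stack the samples $\nu_k=\col(w_k,d_k)$ for $-\Ti\le k<T$.
We also allow the case \emph{without actuator disturbances}, where $d=0$ and $\nu_k=w_k$.
Until Section~\ref{sec.two}, the noise obeys one weighted energy bound,
\begin{equation}\label{eq.bound}
(\nu-\nu_c)^\top\Phi(\nu-\nu_c)\le1,
\end{equation}
where $\Phi=\diag(\Phi_{\mathrm{ini}},\Phi_0,\dots,\Phi_{T-1})>0$.
The block $\Phi_{\mathrm{ini}}$ acts on the whole recent window and is otherwise arbitrary.

\begin{definition}
A noise trajectory $\nu$ is feasible at time $t$ if it satisfies the noise bound and $\{u_k-d_k,\,y_k-w_k\}_{k=-\Ti}^{t-1}$ is a trajectory of $\mathcal G$.
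\end{definition}

The recent data are fixed, and we assume that more than one trajectory is feasible at time $0$.
Given a reference $r$ and weights $Q\ge0$ and $R>0$, the tracking cost is
\begin{equation*}
J=\sum_{k=0}^{T-1}\|z_k\|^2,\quad
z_k=\col\big(Q^{1/2}(\check y_k-r_k),\,R^{1/2}\check u_k\big).
\end{equation*}
Fix $\omega\in\{0,1\}$ and let $J_t=J-\omega\|z_{<t}\|^2$.
Thus $J_t$ is the \emph{total cost} if $\omega=0$ and the \emph{remaining cost} if $\omega=1$.

\smallskip
\noindent\textbf{Problem P$_t$}: With $u_0,\dots,u_{t-1}$ fixed at their applied values, solve
\begin{equation*}
\gamma_t=\min_{u_t,\dots,u_{T-1}}\ \max_{\nu\text{ feasible at time }t}\ J_t .
\end{equation*}

The minimizer, which we call the \emph{plan}, is unique because $R>0$.
The \emph{re-solving controller} applies the first input of the plan at every time $t$.

\begin{remark}
For $\omega=1$ and without actuator disturbances, \textbf{P}$_t$ is Problem P1 of~\cite{Xu} with window $\Ti+t$ and horizon $T-t$.
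It is therefore solved by the LMI in~\cite[Theorem 9]{Xu}.
In the other cases, \textbf{P}$_t$ again involves a quadratic function on one ellipsoid, and the S-lemma~\cite{Polik} gives an exact LMI in the same way.
\end{remark}

A \emph{causal policy} is any family of maps $u_t=\pi_t(y_0,\dots,y_{t-1})$.
Its worst-case cost is the supremum of $J$ over the trajectories $\nu$ that are feasible at time $0$.
We denote by $\gfb$ the infimum of this cost over all causal policies, and by $\gre$ its value for the re-solving controller.
Our goal is to bound $\gre/\gfb$.

\section{Closed-Loop Analysis}\label{sec.main}

We first derive what the value $\gfb$ implies about the plant (Section~\ref{sub.param}) and describe the plan (Section~\ref{sub.plan}).
Section~\ref{sub.norm} constructs a matrix norm suited to the small-gain argument.
The upper and lower bounds are proved in Sections~\ref{sub.main} and~\ref{sub.tight}.

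\subsection{Parameterization of the Noise and the Cost}\label{sub.param}

As in~\cite{Xu}, the trajectories feasible at time $0$ form an ellipsoid in an affine space.
We write them as $\nu=\nu^\circ+\Xi\xi$ with $\|\xi\|\le1$, where $\Xi^\top\Phi\Xi$ is a positive multiple of $\I$.
All signals are then affine in $(u,\xi)$.
In particular, $y_k$ is the sum of a term $O_k\xi$ and a known affine function of $u_{\le k}$.
Define
\begin{equation*}
\cN_t=\{\xi:\ O_k\xi=0\text{ for }0\le k<t\},
\end{equation*}
and let $N_t$ be the projector onto $\cN_t$, with $N_{-1}=N_0=\I$.
If $\xi$ is the true parameter, the set feasible at time $t$ is the ball
\begin{equation*}
\mathcal S_t=\{c_t+\zeta:\ \zeta\in\cN_t,\ \|\zeta\|\le\rho_t\},
\end{equation*}
where $c_t=\xi-N_t\xi$ and $\rho_t^2=1-\|c_t\|^2$.

The Riccati completion of squares gives, for every $t$,
\begin{equation}\label{eq.squares}
\|z_{\ge t}\|^2=J_t^*(x_t)+\|e_{\ge t}\|^2 .
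\end{equation}
Here $J_t^*$ is a nonnegative convex quadratic function, and
\begin{equation*}
e_k=\Delta_k^{1/2}(\check u_k-F_kx_k-f_k),\qquad \Delta_k>0 .
\end{equation*}
For fixed $\xi$ and $u_{<t}$, the map $u_{\ge t}\mapsto e_{\ge t}$ is an affine bijection.
Let $K_k\xi$ and $G_k\xi$ be the parts of $e_k$ and $z_k$ that are linear in $\xi$ for fixed $u$, and write
\begin{equation*}
J_0^*(x_0)=\gno+2b^\top\xi+\|V\xi\|^2 .
\end{equation*}
The number $\gno\ge0$ is the optimal cost when the noise is known to equal $\nu^\circ$.

To treat both values of $\omega$ together, define
\begin{align*}
s_{-1}&=V\xi, & s_k&=\col(e_k,\omega z_k),\\
H_{-1}&=V, & H_k&=\col(K_k,\omega G_k),
\end{align*}
for $0\le k<T$.
Let $\Sigma$ denote a diagonal matrix of suitable size with entries $-1$ on the rows of the vectors $\omega z_k$, and $+1$ elsewhere.
Then
\begin{equation}\label{eq.Jt}
J_t=\gno+2b^\top\xi+s_{<t}^\top\Sigma s_{<t}+\|e_{\ge t}\|^2 .
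\end{equation}
Finally, define $\ell\ge0$ by
\begin{equation*}
\ell^2=\gfb-\gno\ \text{ if }\omega=0,\qquad \ell^2=2\gfb\ \text{ if }\omega=1 .
\end{equation*}

\begin{lemma}\label{lem.bench}
For all inputs and all $\|\xi\|\le1$,
\begin{gather}
J_0^*(x_0)\le\gfb,\qquad \|b\|\le\ell^2/2,\label{eq.b}\\
\|H_{\le t}N_t\|\le\ell,\qquad -1\le t<T,\label{eq.corner}\\
\|s_{<t}\|\le\ell+2\|e_{<t}\|,\qquad 0\le t\le T.\label{eq.s}
\end{gather}
\end{lemma}

\begin{proof}
Every policy has $J\ge J_0^*(x_0)$, which gives the first inequality in~\eqref{eq.b}.
Taking a unit vector $\xi$ along $b$ gives the second.

Consider a policy with worst-case cost $\gamma$ and a unit vector $\xi\in\cN_t$, where $t\ge0$.
By induction on time, the parameters $\xi$ and $-\xi$ produce the same inputs $u_0,\dots,u_t$.
Averaging the two costs, we get
\begin{equation*}
\gno+\|V\xi\|^2+\|K_{\le t}\xi\|^2\le\gamma,\qquad \|G_{\le t}\xi\|^2\le\gamma .
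\end{equation*}
Taking the infimum over policies proves~\eqref{eq.corner}; the case $t=-1$ follows from the case $t=0$.

For $\omega=0$,~\eqref{eq.s} follows from $\|V\|\le\ell$.
For $\omega=1$,~\eqref{eq.squares} gives $\|z_{<t}\|^2\le J_0^*(x_0)+\|e_{<t}\|^2$.
Since $\|V\|^2\le\gfb$, we obtain $\|s_{<t}\|^2\le2\gfb+2\|e_{<t}\|^2$.
\end{proof}

\subsection{Reformulation of the Plan}\label{sub.plan}

The next lemma shows that the plan is the nominal optimum for one feasible parameter $m_t$.
It also shows that a large open-loop gain $\|K_{\ge t}N_t\|$ keeps $m_t$ close to the least-squares estimate $c_t$.
We write $e(m)$ and $s(m)$ for signals evaluated at the parameter $m$, with the applied and planned inputs held fixed.

\begin{lemma}\label{lem.plan}
There exists $m_t\in\mathcal S_t$ such that the plan at time $t$ satisfies $e_{\ge t}(m_t)=0$.
In particular, the closed loop satisfies
\begin{equation}\label{eq.et}
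e_t=K_t(\xi-m_t),\qquad \xi-m_t\in\cN_t .
\end{equation}
If $K_{\ge t}N_t\ne0$, then, for some $0\le\mu_t\le\|K_{\ge t}N_t\|^{-2}$,
\begin{equation}\label{eq.bias}
m_t-c_t=\mu_tN_t\big(b+H_{<t}^\top\Sigma\,s_{<t}(m_t)\big).
\end{equation}
\end{lemma}

\begin{proof}
By Danskin's theorem, a convex combination of the gradients $\nabla_{u_{\ge t}}J_t$, taken at worst-case parameters of the plan, vanishes.
This gradient is affine in the parameter.
It therefore vanishes at the same convex combination $m_t$ of these parameters.
By~\eqref{eq.Jt}, this means that $e_{\ge t}(m_t)=0$, and~\eqref{eq.et} follows.

If $\rho_t=0$, take $\mu_t=0$.
Otherwise, fix the plan and regard $J_t$ as a function of the parameter.
The S-lemma provides $\lambda\ge0$ such that
\begin{equation}\label{eq.slemma}
J_t(c_t+\zeta)+\lambda(\rho_t^2-\|\zeta\|^2)\le\gamma_t\quad\forall\zeta\in\cN_t .
\end{equation}
By~\eqref{eq.squares}, the quadratic part of $J_t$ is at least $\|K_{\ge t}\zeta\|^2$ for both values of $\omega$.
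Hence $\lambda\ge\|K_{\ge t}N_t\|^2$.
Every worst-case parameter gives equality in~\eqref{eq.slemma} and so satisfies $2\lambda\zeta=N_t\nabla J_t(c_t+\zeta)$.
This equation is affine in $\zeta$, so it also holds for $\zeta=m_t-c_t$.
Using~\eqref{eq.Jt} and $e_{\ge t}(m_t)=0$, we obtain~\eqref{eq.bias} with $\mu_t=1/\lambda$.
\end{proof}

\subsection{A Norm for Triangular Truncation}\label{sub.norm}

A \emph{grading} of a Euclidean space is an orthogonal decomposition into possibly trivial subspaces indexed by $-1,\dots,T-1$.
In any graded space, $\Pi_t$ denotes the projector onto the sum of the subspaces with index less than $t$.
The space of the vectors $s$ is graded by its blocks.
For a matrix $X$ with the same block rows as $H$, define
\begin{equation*}
\cL(X)=\col(X_t\Pi_t),\qquad \cT(X)=\col(X_tN_t),
\end{equation*}
where $t=-1,\dots,T-1$.
The first operation requires a graded domain and returns the strictly lower block triangular part of $X$.
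The second requires the domain to be the parameter space, which we now grade.

\begin{lemma}\label{lem.grade}
The parameter space has a grading and a block diagonal projector $\Omega$ such that
\begin{equation}\label{eq.TL}
\cT(X)=X-\cL(X)(\I-\Omega).
\end{equation}
Moreover, $\cT(H)$ is block upper triangular, and each corner $\Pi_t\cT(H)(\I-\Pi_t)$ has rank at most $n$ and norm at most $\ell$.
\end{lemma}

\begin{proof}
Let $X^{(t)}\xi$ be the part of $x_t$ that is linear in $\xi$.
For $0\le t<T$, let $\mathcal U_t$ consist of the parameters $\xi$ for which $\Xi\xi$ vanishes before time $t$.
Then $\mathcal U_t\subseteq\cN_t$, and $H_{<t}$ vanishes on $\mathcal U_t$.
The recent data do not restrict the samples from time $0$ on, and $\Phi$ is block diagonal.
Hence $\mathcal U_t^\perp$ consists of the parameters for which $\Xi\xi$ vanishes from time $t$ on.
Define
\begin{equation*}
\mathcal O_t=\cN_t\cap\mathcal U_t^\perp\cap\ker X^{(t)},\qquad
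\mathcal F_t=\cN_t\ominus\mathcal O_t .
\end{equation*}
An element of $\mathcal O_t$ affects no signal from time $t$ on.
Therefore $H_t$ vanishes on $\mathcal O_t$, the spaces $\mathcal O_t$ increase, and the spaces $\mathcal F_t$ decrease.
Moreover, $\mathcal U_t$ is a subspace of $\mathcal F_t$ of codimension at most $n$.

Define the grading by letting $\I-\Pi_t$ project onto $\mathcal F_t$, and let $\Omega$ project onto $\mathcal O_{T-1}$.
Since $\mathcal O_t\perp\mathcal F_t$ and $\mathcal O_{T-1}\ominus\mathcal O_t\subseteq\mathcal F_t$, the projector $\Omega$ commutes with $\Pi_t$, and $\Pi_t\Omega$ projects onto $\mathcal O_t$.
Thus $N_t=\I-\Pi_t+\Pi_t\Omega$, which proves~\eqref{eq.TL}.
It also gives $H_tN_t=H_t(\I-\Pi_t)$, so $\cT(H)$ is block upper triangular.

Finally, the corner at $t$ is the restriction of $H_{<t}$ to $\mathcal F_t\subseteq\cN_t$.
Its norm is at most $\ell$ by~\eqref{eq.corner}.
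Its rank is at most $n$ because it vanishes on $\mathcal U_t$.
\end{proof}

For a matrix between graded spaces, let
\begin{equation*}
[X]=\max_t\|\Pi_tX-X\Pi_t\|_1 .
\end{equation*}
For each $t$, the quantity on the right is the sum of the nuclear norms of the two off-diagonal corners of $X$.
The following is a time-varying version of the classical bound on the $\mathcal H_\infty$ norm by the sum of the Hankel singular values~\cite{Glover,Peller}.

\begin{lemma}\label{lem.hilbert}
$\|\cL(X)\|\le2\pi[X]$.
\end{lemma}

\begin{proof}
Let $f$ and $h$ be unit vectors with blocks $f_i$ and $h_j$.
Partition $[0,2]$ into consecutive intervals $I_{-1},I'_{-1},I_0,I'_0,\dots$, with lengths $|I_i|=\|f_i\|^2$ and $|I'_j|=\|h_j\|^2$.
We omit zero blocks.
Then $I'_j$ lies to the left of $I_i$ exactly when $j<i$.
For $0<\theta<2$, set
\begin{align*}
\hat X_{ij}&=\frac{f_i^\top X_{ij}h_j}{\|f_i\|\|h_j\|},\\
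W_{ij}(\theta)&=\frac{1}{\|f_i\|\|h_j\|}\int_{I_i\cap(\theta,2)}\int_{I'_j\cap(0,\theta)}\frac{dq'\,dq}{q-q'} .
\end{align*}
The integral of $W_{ij}$ over $\theta$ equals $\|f_i\|\|h_j\|$ if $j<i$, and zero otherwise.
Hence
\begin{equation}\label{eq.average}
f^\top\cL(X)h=\int_0^2\sum_{i,j}\hat X_{ij}W_{ij}(\theta)\,d\theta .
\end{equation}
By Hilbert's integral inequality~\cite{HLP}, the kernel $1/(q-q')$ defines an operator from $L^2(0,\theta)$ to $L^2(\theta,2)$ of norm at most $\pi$.
The matrix $W(\theta)$ tests this operator on two orthogonal families of functions of norm at most one, so $\|W(\theta)\|\le\pi$.
Its nonzero entries lie in a single corner $\{i\ge t>j\}$.
The same corner of $\hat X$ is a compression of a corner of $X$, and thus has nuclear norm at most $[X]$.
The integrand in~\eqref{eq.average} is therefore at most $\pi[X]$.
\end{proof}

The constant that governs our bounds is
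\begin{equation}\label{eq.tau}
\tau=\min\big\{2+8\pi n,\ 1+\lceil\log_2(T+1)\rceil\big\}\ge2 .
\end{equation}

\begin{lemma}\label{lem.norm}
There exist a matrix norm $\sn{\cdot}$, a matrix $Z$, and numbers $\kappa\ge1$ and $\beta\ge\ell$ with $\kappa\beta=\tau\ell$, such that:
\begin{enumerate}
\item $\sn{XY}\le\sn X\sn Y$ and $\sn{X^\top}=\sn X\ge\|X\|$, with equality for block diagonal $X$;
\item $\sn{\cL(X)}\le\kappa\sn X$ and $\sn{\cT(X)}\le\kappa\sn X$;
\item $Z_tN_t=H_tN_t$ for all $t$, and $\sn Z\le\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
We give one construction for each term in~\eqref{eq.tau}.

For the first, let $\sn X=\|X\|+2\pi[X]$ and $\kappa=2$.
Property 1) follows from the Leibniz rule $[XY]\le[X]\|Y\|+\|X\|[Y]$.
Since $\Omega$ is block diagonal,~\eqref{eq.TL} shows that neither $\cL$ nor $\cT$ increases the nuclear norm of any corner.
Together with Lemma~\ref{lem.hilbert}, this bounds both norms in 2) by $\|X\|+4\pi[X]\le2\sn X$.
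Take $Z=\cT(H)$.
Lemma~\ref{lem.grade} gives $[Z]\le n\ell$, and the diagonal blocks of $Z$ have norm at most $\ell$.
Applying Lemma~\ref{lem.hilbert} to $Z^\top$, we get $\|Z\|\le\ell+2\pi n\ell$.
Hence 3) holds with $\beta=(1+4\pi n)\ell$.

For the second, let $\sn\cdot$ be the spectral norm.
Bisecting the $T+1$ indices repeatedly writes $\cL(X)$ as a sum of at most $\lceil\log_2(T+1)\rceil$ matrices.
Each consists of submatrices of $X$ with disjoint rows and disjoint columns, and thus has norm at most $\|X\|$.
By~\eqref{eq.TL}, property 2) holds with $\kappa=1+\lceil\log_2(T+1)\rceil$.
Arveson's distance formula~\cite{Arveson} states that, for any $X$ and any decreasing projectors $N_t$,
\begin{equation}\label{eq.arveson}
\min_{Z:\ Z_tN_t=X_tN_t\ \forall t}\|Z\|=\max_t\|X_{\le t}N_t\| .
\end{equation}
By~\eqref{eq.corner}, property 3) holds with $\beta=\ell$.
\end{proof}

\subsection{Main Result}\label{sub.main}

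Let $\sigma$ be the first time $t\ge0$ at which $\|K_{\ge t}N_t\|\le3\tau\ell$, with $\sigma=T$ if there is none.
Before time $\sigma$, the guarantees $\gamma_t$ may be arbitrarily large.
The next lemma shows that the closed loop nevertheless behaves well.

\begin{lemma}\label{lem.first}
For every $\|\xi\|\le1$, the closed loop satisfies $\|e_{<\sigma}\|\le2\tau\ell$.
\end{lemma}

\begin{proof}
If $\ell=0$, then $e=0$ by~\eqref{eq.corner} and~\eqref{eq.et}.
Assume $\ell>0$, fix $\xi$, and use the objects of Lemma~\ref{lem.norm}.
For $0\le t<\sigma$, let $\delta_t=m_t-\xi$.
For all other indices, set $\delta_t=0$ and $\mu_t=0$.
The block diagonal matrix $M=\diag(\mu_t\I)$ then satisfies $\sn M\le1/(9\kappa^2\beta^2)$.

Let $\bar s$ be the realized vector $s_{<\sigma}$, padded with zeros.
Since the spaces $\cN_t$ decrease, $Z_{\le t}N_t=H_{\le t}N_t$.
Moreover, $s_{<t}(m_t)=s_{<t}+H_{<t}\delta_t$ and $\delta_t\in\cN_t$.
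For $0\le t<\sigma$, equation~\eqref{eq.bias} thus becomes
\begin{equation}\label{eq.loop}
\delta_t=-N_t\xi+\mu_tN_t\big(b+Z^\top\Pi_t\Sigma(\bar s+Z\delta_t)\big).
\end{equation}

We measure the whole sequence $\delta_t$ by testing it against matrices $X$ of the same size as $H$:
\begin{equation*}
\langle X\rangle=\col(X_t\delta_t),\qquad \chi=\max_{\sn X\le1}\|\langle X\rangle\| .
\end{equation*}
By~\eqref{eq.et}, $\|e_t\|\le\|H_t\delta_t\|=\|Z_t\delta_t\|$ for $0\le t<\sigma$.
Together with~\eqref{eq.s}, this gives
\begin{equation}\label{eq.echi}
\|e_{<\sigma}\|\le\beta\chi,\qquad \|\bar s\|\le\beta+2\beta\chi .
\end{equation}

Let $\sn X\le1$ and $Y=M\cL\big(\cT(X)Z^\top\big)\Sigma$.
Block row $t$ of $Y$ is $\mu_tX_tN_tZ^\top\Pi_t\Sigma$, and Lemma~\ref{lem.norm} gives $\sn Y\le1/(9\beta)$.
Multiplying~\eqref{eq.loop} by $X_t$ and stacking the results, we obtain
\begin{equation*}
\langle X\rangle=-E\,\cT(X)\xi+M\cT(X)b+Y\bar s+\langle YZ\rangle,
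\end{equation*}
where $E$ projects onto the blocks $0,\dots,\sigma-1$.
By~\eqref{eq.b} and~\eqref{eq.echi}, the norms of the four terms are at most
\begin{equation*}
\kappa,\qquad \frac1{18},\qquad \frac{1+2\chi}{9},\qquad \frac\chi9 .
\end{equation*}
Therefore $\chi\le\kappa+1/6+\chi/3$, which implies $\chi\le2\kappa$.
The claim follows from~\eqref{eq.echi}.
\end{proof}

\begin{theorem}\label{thm.main}
Let the noise obey~\eqref{eq.bound}, and let $\tau$ be given by~\eqref{eq.tau}.
\begin{enumerate}
\item If the plans use the total cost ($\omega=0$), then, with or without actuator disturbances,
\begin{equation}\label{eq.main1}
\gre\le\gfb+18\tau^2(\gfb-\gno)\le(1+18\tau^2)\gfb .
\end{equation}
\item If the plans use the remaining cost ($\omega=1$) and there are no actuator disturbances, then
\begin{equation}\label{eq.main2}
\gre\le\big(1+8\tau^2+16n\ln(1+9\tau^2)\big)\gfb .
\end{equation}
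\end{enumerate}
In both cases, $\gre\le Cn^2\gfb$ for a universal constant $C$.
\end{theorem}

\begin{proof}
Fix $\xi$.
By~\eqref{eq.squares} and~\eqref{eq.b}, $J\le\gfb+\|e\|^2$.
If $\ell=0$, then $e=0$.
If $\sigma=T$, both claims follow from Lemma~\ref{lem.first}.
We therefore assume $\ell>0$ and $\sigma<T$.

1) The sets $\mathcal S_t$ decrease, and the tail of each plan is admissible at the next time.
Hence $J\le\gamma_{T-1}\le\dots\le\gamma_\sigma$.
To bound $\gamma_\sigma$, consider the inputs $u_{\ge\sigma}$ for which $e_{\ge\sigma}(c_\sigma)=0$.
For every $m\in\mathcal S_\sigma$, Lemma~\ref{lem.first},~\eqref{eq.corner}, and the definition of $\sigma$ give
\begin{align*}
\|e_{<\sigma}(m)\|&\le\|e_{<\sigma}\|+\|K_{<\sigma}(m-\xi)\|\le2\tau\ell+2\ell,\\
\|e_{\ge\sigma}(m)\|&=\|K_{\ge\sigma}(m-c_\sigma)\|\le3\tau\ell .
\end{align*}
Since $\tau\ge2$, we get $\gamma_\sigma\le\gfb+18\tau^2\ell^2$, which proves~\eqref{eq.main1}.

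2) The value $\gamma_\sigma$ need no longer bound the realized cost, so we use a determinant argument familiar from least-squares estimation~\cite{LaiWei}.
Let $W_{\sigma-1}=0$ and
\begin{equation*}
W_t=\ell^{-2}\sum_{k=\sigma}^tN_\sigma K_k^\top K_kN_\sigma,\qquad \sigma\le t<T .
\end{equation*}
By~\eqref{eq.corner}, $\|(\I+W_t)^{1/2}N_t\|^2\le2$, that is, $N_t\le2(\I+W_t)^{-1}$.
Using the concavity of $\ln\det$, we find
\begin{align*}
\|K_tN_t\|_F^2&=\ell^2\,\tr\big(N_t(W_t-W_{t-1})\big)\\
&\le2\ell^2\,\tr\big((\I+W_t)^{-1}(W_t-W_{t-1})\big)\\
&\le2\ell^2\ln\frac{\det(\I+W_t)}{\det(\I+W_{t-1})} .
\end{align*}
Without actuator disturbances, the noise enters $e$ only through $x_0$ when the inputs are fixed.
Hence $W_{T-1}$ has rank at most $n$, and its norm is at most $9\tau^2$.
Since~\eqref{eq.et} gives $\|e_t\|\le2\|K_tN_t\|_F$, summing over $t$ yields
\begin{equation*}
\|e_{\ge\sigma}\|^2\le8n\ell^2\ln(1+9\tau^2).
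\end{equation*}
Combining this with Lemma~\ref{lem.first} and $\ell^2=2\gfb$ proves~\eqref{eq.main2}.
\end{proof}

\begin{remark}
In~\eqref{eq.main1}, the factor multiplies only the part $\gfb-\gno$ of the optimal cost that is due to uncertainty.
The nominal cost of following the reference is not amplified.
We have not optimized the numerical constants.
\end{remark}

\subsection{Tightness of the Bounds}\label{sub.tight}

The lower bound uses a sum of modes with widely separated time constants, a standard way of separating the $\mathcal H_\infty$ norm from the Hankel norm.

\begin{theorem}\label{thm.tight}
For every $n\ge2$ and $T\ge4^{n+1}$, there is an instance of order $n$, with one input, two outputs, no actuator disturbances, and the noise bound $\|w\|\le1$, such that
\begin{equation*}
\gre\ge\frac{n^2}{50}\,\gfb>0
\end{equation*}
for both values of $\omega$.
\end{theorem}

\begin{proof}
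\emph{Construction.}
Let $a_i=1-4^{-i}$ and $h_k=\sum_{i=1}^n4^{-i}a_i^k$ for $k\ge0$.
Choose a minimal realization $h_k=F\bar A^k\bar B$ whose controllability Gramian is the identity, so that $\bar A\bar A^\top+\bar B\bar B^\top=\I$.
As $\bar A$ is invertible, $\|\bar B\|<1$.
Set $A=\bar A^{-1}$ and $C_1=\bar B^\top/(1-\|\bar B\|^2)^{1/2}$.
Then
\begin{equation}\label{eq.normal}
A^\top A=\I+C_1^\top C_1,\qquad \sum_{k\ge1}(C_1\bar A^k)^\top C_1\bar A^k=\I .
\end{equation}
For $\theta>0$, consider the controllable and observable plant
\begin{equation*}
x_{k+1}=Ax_k+\theta\bar Bu_k,\quad
\check y_k=\col\big(C_1x_k,\ \theta(Fx_k-u_k)\big).
\end{equation*}
Take $Q=\diag(0,\theta^{-2})$, $R=\theta$, $r=0$, $\Ti=n+\lceil1/\theta\rceil$, and zero recent data.
Then $\gno=0$, $b=0$, and $\gfb>0$.

\emph{Bounds for fixed $\theta$.}
Apply~\eqref{eq.arveson} to $\col(V,K)$.
The vector $(Z_t-K_t)\xi$ is a function of $O_0\xi,\dots,O_{t-1}\xi$, which are known at time $t$.
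A causal policy can therefore enforce $e_t=Z_t\xi$, and so
\begin{equation}\label{eq.fbupper}
\gfb\le\max_t\|\col(V,K_{\le t})N_t\|^2 .
\end{equation}

Let $T_1=2\cdot4^n$ and $t<T_1$.
For $0\le k<t$, the vector $e_k(m_t)=K_k(m_t-m_k)$ has norm at most $2\ell$.
By~\eqref{eq.s}, $\|s_{<t}(m_t)\|\le5\ell\sqrt{T_1}$.
Then~\eqref{eq.corner} and~\eqref{eq.bias} give $\|K_t(m_t-c_t)\|\le5\mu_t\ell^3\sqrt{T_1}$.
Since $e_t=K_tN_t\xi-K_t(m_t-c_t)$, we conclude that
\begin{equation}\label{eq.relower}
\sqrt{\gre}\ge\big\|\col(K_tN_t)_{0\le t<T_1}\big\|-\frac{5\ell^3T_1}{\|K_{T-1}N_{T_1-1}\|^2},
\end{equation}
provided that the denominator is nonzero.

\emph{The limit $\theta\to0$.}
The energy of the recent noise is $x_0^\top M_\theta x_0$, where $M_\theta\to\I$ by~\eqref{eq.normal}.
Use the coordinates $\xi=\col(M_\theta^{1/2}x_0,w_0,\dots,w_{T-1})$.
The stage cost is $(Fx_k-u_k)^2+\theta u_k^2$, so the Riccati recursion is continuous at $\theta=0$.
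It follows that $V\to0$ and $K_t\xi\to-FA^tx_0$.
The matrices $O_{<t}$ converge and have full row rank, also in the limit, because they contain an identity block.
Hence the projectors $N_t$ converge as well.
It suffices to evaluate~\eqref{eq.fbupper} and~\eqref{eq.relower} for the limiting matrices.

Write $x_t=A^tx_0$.
On the limiting space $\cN_t$, we have $w_k=-\col(C_1x_k,0)$ for $0\le k<t$.
By~\eqref{eq.normal}, $\|\xi\|^2=\|x_t\|^2+\|w_{\ge t}\|^2$ on this space.
Therefore
\begin{equation}\label{eq.gram}
K_iN_tK_j^\top=FA^{i-t}(FA^{j-t})^\top\quad\text{for all }i,j .
\end{equation}
We use~\eqref{eq.gram} three times, together with the identity $\sum_{k\ge0}\bar A^k\bar B(\bar A^k\bar B)^\top=\I$.

First, $\|K_{\le t}N_t\|$ is at most the norm of the Hankel matrix $(h_{j+k})_{j,k\ge0}$.
This matrix equals $\sum_iv_iv_i^\top$ with $v_i=2^{-i}(a_i^k)_{k\ge0}$, and
\begin{equation*}
0\le v_i^\top v_j=\frac{2^{-i-j}}{1-a_ia_j}\le2^{-|i-j|}.
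\end{equation*}
Its norm is thus at most $3$.
Consequently, $\limsup\gfb\le9$ and $\limsup\ell^2\le18$.

Second, for $i\le t$, the inner product of the rows $K_iN_i$ and $K_tN_t$ is $F\bar A^{t-i}F^\top=\sum_{k\ge0}h_{k+t-i}h_k$.
With $h_k=0$ for $k<0$, it follows that
\begin{align*}
\Big\|\sum_{t=0}^{T_1-1}K_tN_t\Big\|^2
&=\sum_{k\ge0}\Big(\sum_{t=0}^{T_1-1}h_{k-t}\Big)^2\\
&\ge\sum_{k=4^n}^{T_1-1}\Big(\sum_{i=1}^n(1-a_i^{k+1})\Big)^2\\
&\ge\frac{T_1}{2}(0.632\,n)^2 .
\end{align*}
Hence the first term in~\eqref{eq.relower} is at least $0.446\,n$.

Third, since $T-T_1\ge T_1$,
\begin{equation*}
\|K_{T-1}N_{T_1-1}\|=\|FA^{T-T_1}\|\ge FA^{T-T_1}\bar B\ge\tfrac14\big(\tfrac43\big)^{T_1}.
\end{equation*}
As $T_1\ge32$, the last term in~\eqref{eq.relower} is below $0.003$ in the limit.
Thus $\liminf\gre\ge(0.44\,n)^2$.
Since $0.44^2/9>1/50$, every sufficiently small $\theta$ proves the claim.
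\end{proof}

For $\omega=0$ and $T\ge2$, Theorems~\ref{thm.main} and~\ref{thm.tight} show that the supremum of $\gre/\gfb$ over plants of order at most $n$ is $\Theta(\min\{n,\log T\}^2)$.
In the instance above, the open-loop guarantee $\gamma_0\ge\|K_{T-1}\|^2$ is exponential in $T$, while the closed-loop cost is $O(n^2)$.

\section{Generalization to Two Noise Bounds}\label{sec.two}

We now bound the noise and the actuator disturbances separately, as in~\cite[Section V]{Xu}:
\begin{equation}\label{eq.two}
\|w\|\le1,\qquad \|d\|\le1 .
\end{equation}
Feasibility, $\gfb$, and $\gre$ are defined with~\eqref{eq.two} in place of~\eqref{eq.bound}.
Section~\ref{sub.two} shows that Theorem~\ref{thm.main} fails in this setting, and Section~\ref{sub.merge} gives a remedy.

\subsection{Exact and Relaxed Plans}\label{sub.two}

The \emph{exact plan} solves \textbf{P}$_t$.
The \emph{relaxed plan} minimizes the upper bound given by the S-procedure with two multipliers, as in~\cite{Xu}.
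Both plans minimize $\max_{\mathbb P}\mathbb E_{\mathbb P}J_t$, where $\mathbb P$ ranges over distributions of noise trajectories that reproduce the data up to time $t-1$.
For the exact plan,~\eqref{eq.two} must hold surely.
For the relaxed plan, it must hold in mean square.
The latter statement is semidefinite duality, which applies because large multipliers are strictly feasible.

In both cases, the admissible first and second moments form a compact convex set.
Danskin's theorem therefore gives a maximizing distribution $\mathbb P$ for which the plan minimizes $\mathbb E_{\mathbb P}J_t$.
Its mean $m=(\bar w,\bar d)$ is feasible at time $t$, and
\begin{equation}\label{eq.meanvar}
\gamma_t=J_t(m)+\mathbb E_{\mathbb P}\|\tilde z-\tilde z(m)\|^2 .
\end{equation}
Here $\gamma_t$ is the value of the plan, and $\tilde z$ stacks the vectors $z_k$ included in $J_t$.
The last term does not depend on the inputs, so the plan minimizes $J_t(m)$.

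\begin{theorem}\label{thm.two}
Under~\eqref{eq.two}, the following statements hold for both values of $\omega$, and for both exact and relaxed plans.
\begin{enumerate}
\item Every instance satisfies $\gre\le(4T+1)\gfb$.
\item For every $T\ge5$, there is an instance of order $2$, with zero recent data, such that $\gfb\le8$ and $\gre\ge T-4$.
\end{enumerate}
\end{theorem}

\begin{proof}
1) The plan gives $e_t(m)=0$.
The realized value $e_t$ therefore equals $e_t(\nu)-e_t(m)$, which is the same for every fixed input sequence.
Any causal policy applies the same inputs $u_{\le t}$ under $\nu$ and under $m$.
If its worst-case cost is $\gamma$, it keeps both terms at most $\sqrt\gamma$ in norm.
Hence $\|e_t\|^2\le4\gfb$, and~\eqref{eq.squares} proves the claim.

2) Superscripts denote components.
Let $L>1$, write $a_k=\check u_k^{(1)}$, and consider the minimal plant with state $(a_{k-1},a_{k-2})$ and outputs
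\begin{align*}
\check y_k^{(1)}&=\sqrt T\,a_k,\qquad \check y_k^{(2)}=La_{k-1},\\
\check y_k^{(3)}&=\sqrt T\,a_{k-1}+La_{k-2}-\check u_k^{(2)} .
\end{align*}
Take $Q=\diag(0,0,1)$, $R=\diag(1,L^{-2})$, $r=0$, $\Ti=2$, and zero recent data.
We let $L\to\infty$ with $T$ fixed.

The policy $u_k^{(1)}=0$, $u_k^{(2)}=y_{k-1}^{(1)}+y_{k-1}^{(2)}$ gives
\begin{equation*}
\check y_k^{(3)}=d_k^{(2)}-w_{k-1}^{(1)}-w_{k-1}^{(2)} .
\end{equation*}
Its cost is at most $(1+\sqrt2)^2+2+O(1/L)$.
Hence $\gfb\le8$ for large $L$.

Now run the re-solving controller with $d_k^{(1)}=1/\sqrt T$ for $0\le k<T$, and with all other noise samples equal to zero.
If its cost exceeds $T$ for arbitrarily large $L$, we are done.
We may therefore assume that the cost is at most $T$ for all large $L$.
Fix $1\le t\le T-3$.
We will show that $\check y_t^{(3)}\to-1$.

Let $\varrho^2=1-(t-1)/T$.
Consider the two noise trajectories that agree with the true one before time $t-1$, and whose only nonzero samples from time $t-1$ on are
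\begin{equation*}
w_{t-1}^{(1)}=-1,\qquad d_t^{(1)}=\pm\varrho .
\end{equation*}
Both are feasible at time $t$, and their outputs $\check y_{t+2}^{(3)}$ differ by $2L\varrho$.
Thus $\gamma_t\ge L^2\varrho^2$.

Next, we bound the two terms in~\eqref{eq.meanvar}.
Under $m$, the past values of $a_k$, $\check y_k^{(3)}$, and $\check u_k^{(2)}/L$ differ from the true ones only by bounded noise terms, so they are bounded.
The remaining inputs can be chosen so that $a_k=\check y_k^{(3)}=0$ under $m$ for $k\ge t$.
Since the plan minimizes $J_t(m)$, this shows that $J_t(m)=O(1)$.
Moreover, $\|\tilde z-\tilde z(m)\|\le(L+\sqrt T+2)\|d-\bar d\|$.
Therefore
\begin{equation}\label{eq.budget}
L^2\varrho^2\le O(1)+(L+\sqrt T+2)^2\big(1-\|\bar d\|^2\big).
\end{equation}

The second output forces $\bar d_k^{(1)}=1/\sqrt T+O(1/L)$ for $0\le k\le t-2$.
These samples contribute $1-\varrho^2+O(1/L)$ to $\|\bar d\|^2$.
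By~\eqref{eq.budget}, all other samples of $\bar d$ tend to zero.
The first output then forces
\begin{equation*}
\bar w_{t-1}^{(1)}=-1+\sqrt T\,\bar d_{t-1}^{(1)}\to-1,
\end{equation*}
and $\|\bar w\|\le1$ implies $\bar w_{t-1}^{(2)}\to0$.

Optimality of $u_t^{(2)}$ for $J_t(m)$ gives $\check y_t^{(3)}(m)=L^{-2}\check u_t^{(2)}(m)$, which is $O(1/L)$ because $J_t(m)=O(1)$.
The true output is thus
\begin{equation*}
\check y_t^{(3)}=\check y_t^{(3)}(m)+\bar w_{t-1}^{(1)}+\bar w_{t-1}^{(2)}-\bar d_t^{(2)}\to-1 .
\end{equation*}
Summing over $t$, the cost is at least $T-3-o(1)$.
\end{proof}

\begin{remark}
In this instance, the worst case for the plan saves the disturbance budget for the future.
The plan therefore attributes the latest measurement entirely to sensor noise.
The next sample refutes this explanation, which frees the noise budget, and the mistake is repeated.
Under~\eqref{eq.bound}, both explanations draw on the same budget.
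\end{remark}

\subsection{Merging the Bounds}\label{sub.merge}

The loss can be avoided by planning against a \emph{larger} set.

\begin{corollary}\label{cor.merge}
Let the noise obey~\eqref{eq.two}.
Suppose that the recent data are reproduced by some $\nu'=(w',d')$ with $\|w'\|,\|d'\|\le1/2$.
Then the re-solving controller designed with $\omega=0$ and the single bound $\|w\|^2+\|d\|^2\le2$ has worst-case cost at most $9(1+18\tau^2)\gfb$, where $\gfb$ is the optimal feedback cost under~\eqref{eq.two}.
\end{corollary}

\begin{proof}
Take a causal policy with worst-case cost $\gamma$ under~\eqref{eq.two}.
Let $u[\nu]$ and $z[\nu]$ be its closed-loop signals.
If $\nu$ is feasible for the merged bound, then $\nu''=(\nu+\nu')/2$ is feasible for~\eqref{eq.two}, because $(\sqrt2+1/2)/2<1$.
The measurements are affine in the inputs and the noise.
Hence the closed loop under $\nu''$ can be simulated causally from the measurements obtained under $\nu$.
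The causal policy $u=2u[\nu'']-u[\nu']$ then gives $z=2z[\nu'']-z[\nu']$, and so $J\le9\gamma$.
The optimal feedback cost under the merged bound is therefore at most $9\gfb$.
Since~\eqref{eq.two} implies the merged bound,~\eqref{eq.main1} concludes the proof.
\end{proof}

The corollary applies to the instances of Theorem~\ref{thm.two}, with $\nu'=0$.
For them, exact planning has cost at least $T-4$, while planning with the merged bound has cost bounded independently of $T$.

\section{Example}\label{sec.example}

Our results use a growing window and a shrinking horizon.
The following example shows that they do not extend, in general, to the sliding implementation suggested in~\cite{Xu}.

Consider the stable plant $x_{k+1}=x_k/2+u_k$, $\check y_k=x_k$, with $Q=R=1$ and $r=0$.
At every time, solve the problem of~\cite{Xu} with a window of one sample, a horizon of two steps, and the bound $|w|\le1$.
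Let the true noise be zero.
If the current state is $x$, the feasible states fill the interval $[x-1/2,\,x+1/2]$.
The second planned input is zero.
Up to a constant, the worst-case cost as a function of the next state $v=x/2+u$ is
\begin{equation*}
v^2+(v-x/2)^2+|x+v/2| .
\end{equation*}
Its minimizer is odd in $x$, and for $x\ge0$ it equals
\begin{equation*}
v=\max\{-2x,\ x/4-1/8\}.
\end{equation*}
The origin is therefore unstable, and $\{1/10,-1/10\}$ is a periodic orbit.
On this orbit, the accumulated cost grows linearly in time, whereas the zero input has bounded cost.

\section{Conclusions}\label{sec.conclusion}

We have determined, up to universal constants, how much can be lost by re-solving an unconstrained open-loop worst-case tracking problem on all past data.
Under one weighted energy bound and with the total cost, the worst factor is $\Theta(\min\{n,\log T\}^2)$, however poor the open-loop guarantee may be.
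For the problem of~\cite{Xu} without actuator disturbances, the worst factor over all horizons is $\Theta(n^2)$.
Under separate bounds on noise and disturbances, it is $\Theta(T)$.
A single quadratic bound, which makes the open-loop LMI exact, thus also limits the loss in closed loop.

Our analysis does not cover input or output constraints, noisy historical data, or plans that use the remaining cost under a joint bound on noise and disturbances.
These cases are left for future work.

\end{document}
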